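\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathbb H}
\newcommand{\dd}{\mathsf{d\kern-0.07em l}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Distribution-Free Lipschitz Stability of Optimal Policies in Multistage Stochastic Programming and Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

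\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how the optimal policies of an integrated multistage stochastic programming and Markov decision process problem respond to perturbations of the underlying distributions. The usual error bounds rest on a growth condition whose constants depend on the distribution. We show that no such condition is needed for a large class of convex problems, which includes multistage linear programs with fixed matrices. When right-hand sides, demands or targets are perturbed, the set of optimal policies is Lipschitz continuous in the nested distance of order infinity, with one constant for all distributions. Neither the Slater condition, nor relatively complete recourse, nor uniqueness is required. We characterize the finite convex costs with this property: they are exactly those for which deterministic problems in one variable are Lipschitz stable. Under a growth condition, we then obtain the sharp H\"older exponent for nested distances of finite order. Finally, we determine how the constant grows with the horizon $T$. For bounded integer coefficients and state dimension $n$, the logarithm of the worst-case constant is of order $T$ if $n=1$, of order $T^2$ if $n=2$, and of order $(n-1)^T$ if $n\ge3$.
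\end{abstract}

\textbf{Key words.} Multistage stochastic optimization, Markov decision process, optimal policy, nested distance, Lipschitz stability, structural properties.

\section{Introduction}

Multistage stochastic programming (MSP) and Markov decision processes (MDP) both turn a probabilistic description of the future into a policy. That description is almost always estimated or discretized. One therefore needs to know how far the computed policy can be from one that is optimal under the true distribution.

For the optimal \emph{value}, the corresponding question is well understood. Heitsch et al.~\cite{HRS} bound its variation by means of a filtration distance, and Pflug and Pichler~\cite{PP} do so by means of the nested distance; see \cite{PP26} for a recent account. Bartl and Wiesel~\cite{BW} compute the first-order sensitivity. Yang, Chen and Xu~\cite{YCX} introduce an integrated MSP-MDP model with a history-dependent exogenous process and stagewise independent endogenous noise, and derive error bounds for perturbations of each.

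Much less is known about optimal \emph{solutions}. The standard approach converts a bound on values into a bound on solutions through a growth condition. R\"omisch and Schultz~\cite{RS93,RS96} treat two-stage programs with a strongly convex expected recourse function. They obtain the H\"older exponent $1/2$ in the Kantorovich metric and Lipschitz estimates in a discrepancy distance. Yang et al.~\cite{YCX} obtain the exponent $1/\nu$ for multistage policies under growth of order $\nu$. Shin et al.~\cite{SNA} prove Lipschitz estimates on scenario trees in the linear-quadratic case, where the objective supplies the curvature. In a linear program, however, the growth constants are determined by the unknown distribution, and they can be arbitrarily small.

Deterministic linear programs need no growth condition. Their solution sets are Lipschitz in the right-hand side, with a constant that depends only on the constraint matrix \cite{WW,CGST,MS}. The matrix of a stochastic program has one block for each node of the scenario tree, so it is not evident that anything similar survives. The closest earlier work comes from integer programming. Aschenbrenner and Hemmecke~\cite{AH}, Cslovjecsek et al.~\cite{CEPVW}, Klein and Reuter~\cite{KR} and Brand et al.~\cite{BKO} bound Graver elements, proximity and denominators of multistage matrices independently of the number of scenarios. Together with the argument of Cook et al.~\cite{CGST}, such bounds yield a sensitivity estimate in the special case of a finite tree, integer matrices and separable costs. Their constants are at least doubly exponential in the horizon, whatever the state dimension. In other directions, Forcier et al.~\cite{FGL} find a polyhedral structure of the value functions that is independent of the distribution of the \emph{cost} vector, and Zipkin~\cite{Zip} derives bounded sensitivity of lost-sales ordering policies from $L^\natural$-convexity \cite{Mur}.

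We ask which convex MSP-MDP problems have Lipschitz stable optimal policies under all distributions, and how large the constant must be. Our contributions are the following.

\begin{itemize}
\item \textbf{Structural property.} We introduce an exchange inequality between an original and a perturbed function, and show that it is preserved by conditional expectation and by partial minimization (Propositions~\ref{p:calc} and~\ref{p:elim}). It can therefore be carried through the dynamic programming recursion under arbitrary distributions. It holds for shifts of what we call fan-convex functions. These include indicators of polyhedra and separable, piecewise linear-quadratic, and smooth strongly convex costs.

\item \textbf{Stability analysis.} For fan-convex costs, optimal decision rules and policies are Lipschitz in the nested distance of order infinity, with a distribution-free constant (Theorem~\ref{t:main}). Fan-convexity of a finite convex cost is also necessary, and it is equivalent to the stability of deterministic scalar problems (Theorem~\ref{t:char}). For the nested distance of order $p$ and growth of order $\nu$, the exponent $1/\nu$ improves to $p/(p+\nu-1)$, which is sharp (Theorem~\ref{t:mean}).

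\item \textbf{Dependence on the horizon.} We determine the logarithm of the worst-case constant up to a constant factor, for every state dimension (Theorem~\ref{t:hor}). The constant grows geometrically with one state variable, like $\exp(\Theta(T^2))$ with two, and doubly exponentially with three or more. The lower bounds use only stagewise independent noise.
\end{itemize}

Section~2 describes the model and Section~3 develops its structural properties. Sections~4 and~5 treat perturbations that are small uniformly and in the mean, respectively. Section~6 deals with the horizon, and Section~7 concludes. The classical results that we use are stated in the appendix.

We write $\|\cdot\|$ for the infinity norm, $\|\cdot\|_1$ for the $1$-norm and $\HH$ for the Hausdorff distance induced by $\|\cdot\|$. Thus $\|y\|=\max_t\|y_t\|$ for a trajectory $y=(y_1,\dots,y_T)$. We put $\omega_{[t]}=(\omega_1,\dots,\omega_t)$ and $r_+=\max\{r,0\}$. The function $\iota_D$ equals $0$ on $D$ and $+\infty$ elsewhere.

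\section{The integrated MSP-MDP model}

\subsection{Setup}

Information arrives through a process $\omega=(\omega_1,\dots,\omega_T)$ with values in Euclidean spaces. Its law $\mu$ is given by arbitrary Borel kernels $\mu_t(\cdot\mid\omega_{[t-1]})$. At stage $t$ the decision maker inherits a state $s_t\in\R^n$, $n\ge1$, observes $\omega_t$, and chooses $y_t=(x_t,s_{t+1})\in\R^m\times\R^n$. The initial state $s_1$ is fixed. A policy is a sequence of Borel maps $y_t=y_t(\omega_{[t]})$. We consider
\begin{equation}\label{e:P}
\vartheta:=\inf_y J(y),\qquad J(y):=\E\Big[\sum_{t=1}^T f_t(s_t,y_t,b_t,c_t)\Big].
\end{equation}
Constraints and transition equations are encoded by the value $+\infty$ of $f_t$. The random inputs are Borel functions $b_t=b_t(\omega_{[t]})\in\R^k$ and $c_t=c_t(\omega_{[t]})\in\mathcal C$, where $\mathcal C$ is a Borel subset of a Euclidean space. The vector $b_t$ collects quantities such as demands, inflows, capacities and targets, and $c_t$ collects the remaining parameters, such as prices. We call $(f_1,\dots,f_T)$ the \emph{model} and $\mathbf D=(\mu,b,c)$ the \emph{data}.

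The integrated problem of \cite{YCX} has this form after its stages are renumbered. There, the exogenous variable $\xi_t$ is observed before the stage-$t$ decision and the endogenous variable $\zeta_t$ after it. Take $\omega_t=(\zeta_{t-1},\xi_t)$, and let $s_{t+1}$ consist of the physical state and the decision of stage $t$. Then $f_t$ is the cost of stage $t-1$ plus the indicators of the transition equation and the stage-$t$ constraints.

Let $\tilde{\mathbf D}=(\tilde\mu,\tilde b,\tilde c)$ be perturbed data; a tilde marks every object derived from them. Let $\Pi$ be the set of bicausal couplings \cite{PP,BBLZ}. These are the laws $\pi$ of $(\omega,\tilde\omega)$ built from Borel kernels $\pi_t(\cdot\mid\omega_{[t-1]},\tilde\omega_{[t-1]})$ with marginals $\mu_t(\cdot\mid\omega_{[t-1]})$ and $\tilde\mu_t(\cdot\mid\tilde\omega_{[t-1]})$. Let $\Pi_0$ consist of those $\pi\in\Pi$ under which $c=\tilde c$ almost surely. For $1\le p\le\infty$, let $\Delta_p(\pi)$ be the $L^p(\pi)$ norm of $\|b-\tilde b\|$, and put
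\[
\dd_p(\mathbf D,\tilde{\mathbf D}):=\inf_{\pi\in\Pi_0}\Delta_p(\pi).
\]
If $b_t=\omega_t$, $\tilde b_t=\tilde\omega_t$ and $c=\tilde c$ is deterministic, this is the nested distance of order $p$.

A \emph{$\pi$-policy} is a sequence of Borel maps $y_t(\omega_{[t]},\tilde\omega_{[t]})$, with its cost evaluated under $\pi$. By disintegrating the kernels $\pi_t$, we can write $\tilde\omega_t$ as a function of $\omega_{[t]}$ and a random seed independent of $\omega$, and conversely. So a $\pi$-policy is simply a randomized policy for either problem.

\subsection{Examples}

\begin{example}[Multistage linear programs]\label{x:lp}
Let $f_t(s,y,b,c)=\ip cy$ if $y\ge0$ and $A_ty+B_ts\le b$, and $f_t=+\infty$ otherwise. Both $b$ and $c$ may have arbitrary, history-dependent distributions. Random matrices with finitely many possible values are included by adding their label to $c$.
\end{example}

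\begin{example}[Inventory control]\label{x:inv}
Consider the problem of \cite[Example 2.3]{YCX}. The state $s=(s^1,s^2)$ consists of the previous stock and order. A yield $\eta$ and a demand $d$ produce the new stock $\sigma=s^1+\eta s^2-d$. The new order $x$ satisfies $0\le x\le\bar x$ and $\sigma+x\le M$, and the next state is $(\sigma,x)$. The cost is $px$ plus a convex function of $\sigma$. Here $b=(d,\bar x,M)$ and $c=(p,\eta)$.
\end{example}

\section{Specifications, reformulation and properties of problem (\ref{e:P})}

\begin{assumption}[Well-posedness]\label{a:wp}
Each $f_t$ is Borel, takes values in $[0,\infty]$, and is lower semicontinuous in $(s,y)$. For all $b,c$ and $r<\infty$, the set $\{(s,y):\|s\|\le r,\ f_t(s,y,b,c)\le r\}$ is bounded.
\end{assumption}

Put $V_{T+1}=0$. For $y=(x,s')$ and $t=T,\dots,1$, define
\begin{align*}
\Phi_t(s,y,\omega_{[t]})&:=f_t(s,y,b_t,c_t)+\int V_{t+1}(s',\omega_{[t+1]})\,\mu_{t+1}(d\omega_{t+1}\mid\omega_{[t]}),\\
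V_t(s,\omega_{[t]})&:=\inf_y\Phi_t(s,y,\omega_{[t]}),
\end{align*}
where the integral is $0$ for $t=T$. The \emph{optimal decision rule} $Y_t^*(s,\omega_{[t]})$ is the set of minimizers if $V_t(s,\omega_{[t]})<\infty$, and is empty otherwise. The next statement is standard.

\begin{proposition}[Nested reformulation]\label{p:dp}
Under Assumption~\ref{a:wp}, $V_t$ is Borel and lower semicontinuous in $s$, the set $Y_t^*$ is nonempty and compact wherever $V_t<\infty$, and $\vartheta=\E V_1(s_1,\omega_1)$. Let $\vartheta<\infty$, $\pi\in\Pi$, and let $y$ be a $\pi$-policy. Then $J(y)\ge\vartheta$, with equality if and only if $y_t\in Y_t^*(s_t,\omega_{[t]})$ almost surely for all $t$. If this inclusion holds at all stages before $t$, then $V_t(s_t,\omega_{[t]})<\infty$ almost surely.
\end{proposition}

\begin{proof}
By backward induction and Fatou's lemma, $\Phi_t$ is Borel and lower semicontinuous in $(s,y)$. Since $\Phi_t\ge f_t$, its level sets over $\|s\|\le r$ are compact. Hence finite infima are attained and $V_t$ is lower semicontinuous. By (A1) in the appendix, $V_t$ is Borel and $Y_t^*$ has a Borel selection.

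For a $\pi$-policy let $J_t:=\E[\sum_{j<t}f_j+V_t(s_t,\omega_{[t]})]$. Given the joint history up to $t$, the law of $\omega_{t+1}$ is $\mu_{t+1}(\cdot\mid\omega_{[t]})$. Thus
\[
J_{t+1}=\E\Big[\sum_{j<t}f_j+\Phi_t(s_t,y_t,\omega_{[t]})\Big]\ge J_t .
\]
If $J_t<\infty$, equality holds exactly when $y_t\in Y_t^*$ almost surely. All assertions follow, because $J_1=\E V_1(s_1,\omega_1)$ and $J_{T+1}=J(y)$.
\end{proof}

Closeness of $V_t$ and $\tilde V_t$ in the uniform norm says nothing about their minimizers in the absence of growth. We propagate a different relation.

\begin{definition}[Alignment and fan-convexity]\label{d:al}
Let $\A\subset\R^N$ be finite and $\varepsilon\ge0$. A pair of vectors $(g,h)$ is \emph{$(\A,\varepsilon)$-admissible} if
\begin{equation}\label{e:adm}
\ip ag\ip ah\ge\varepsilon|\ip ah|\qquad\text{for all }a\in\A .
\end{equation}
Functions $F,G:\R^N\to(-\infty,\infty]$ are \emph{$(\A,\varepsilon)$-aligned} if
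\begin{equation}\label{e:al}
F(z+h)+G(z+g)\le F(z)+G(z+g+h)
\end{equation}
for all $z$ and all admissible $(g,h)$. A convex function is \emph{$\A$-convex} if it is $(\A,0)$-aligned with itself. It is \emph{fan-convex} if it is $\A$-convex for some finite $\A$.
\end{definition}

For $\varepsilon=0$, condition \eqref{e:adm} says that $g$ and $h$ lie in a common cone of the fan cut out by the hyperplanes $a^\perp$. The case $F=G$, $\varepsilon=0$ of \eqref{e:al} is the superadditivity on cones used by Murota et al.~\cite{MSW} and Lee et al.~\cite{LOW} to construct test sets for nonlinear integer programs. Exchange arguments of this kind appear in sensitivity analysis in \cite{GV,CGST}. What we add is the version for two functions with a tolerance, and its invariance under dynamic programming.

\begin{assumption}[Fan-convexity]\label{a:fan}
For each $t$ there is a finite set $\A_t$ such that $(s,y,b)\mapsto f_t(s,y,b,c)$ is $\A_t$-convex for every $c\in\mathcal C$.
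\end{assumption}

\begin{proposition}[Calculus]\label{p:calc}
Let $F,G$ be $(\A,\varepsilon)$-aligned.
\begin{itemize}
\item[(i)] So are $G,F$. Alignment persists when $\A$ or $\varepsilon$ is enlarged.
\item[(ii)] Sums and positive multiples of $(\A,\varepsilon)$-aligned pairs are $(\A,\varepsilon)$-aligned. So are integrals of measurable families of such pairs of nonnegative functions.
\item[(iii)] For a linear map $M$, the functions $F\circ M$ and $G\circ M$ are $(M^\top\A,\varepsilon)$-aligned.
\item[(iv)] Split the variable as $(z,u)$ and the elements of $\A$ as $(a_z,a_u)$, and suppose that $\|a_u\|_1\le\alpha$ for all of them. Then $F(\cdot,u)$ and $G(\cdot,\tilde u)$ are $(\{a_z:a\in\A\},\ \varepsilon+\alpha\|u-\tilde u\|)$-aligned.
\end{itemize}
\end{proposition}

\begin{proof}
For the symmetry, apply \eqref{e:al} at the point $z+g+h$ to the admissible pair $(-g,-h)$. The rest of (i), as well as (ii) and (iii), is immediate from the definition. In (iv), if $(g,h)$ is admissible for the stated set and tolerance, then $((g,\tilde u-u),(h,0))$ is $(\A,\varepsilon)$-admissible, since $|\ip{a_u}{\tilde u-u}|\le\alpha\|u-\tilde u\|$.
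\end{proof}

If $\varphi:\R\to(-\infty,\infty]$ is convex, then $\varphi(\ip a\cdot)$ is $\{a\}$-convex. Hence affine functions, separable convex functions and indicators of polyhedra are fan-convex. In particular, Example~\ref{x:lp} satisfies Assumption~\ref{a:fan}, with $\A_t$ the set of normals of the constraints. So does Example~\ref{x:inv} if the yield takes values in a fixed finite set.

Further examples come from a second-order criterion. For a finite convex function $F$, let $\mathcal H(F)$ be the set of all matrices $\nabla^2(F*\phi)(z)$, where $z\in\R^N$ and $\phi$ is a smooth probability density with compact support.

\begin{proposition}[Hessian criterion]\label{p:hess}
Let $F:\R^N\to\R$ be convex. Suppose that for each $g\in\R^N$ there is $C_g>0$ such that
\begin{equation}\label{e:hess}
|\ip w{Hg}|\le C_g\|w\|\ip g{Hg}\qquad\text{for all }w\in\R^N,\ H\in\mathcal H(F).
\end{equation}
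Then $F$ is fan-convex.
\end{proposition}

\begin{proof}
Call a polyhedral cone \emph{good} if $\ip v{Hv'}\ge0$ for all $v,v'$ in it and all $H\in\mathcal H(F)$. We show by induction on the dimension that every subspace $E$ is a finite union of good cones. This is clear for $E=\{0\}$. Let $g\in E$ be a unit vector, and write $E\cap g^\perp$ as a finite union of good cones $K$. Each polyhedral cone
\[
K_g:=\{\tau g+u:\ u\in K,\ 2C_g\|u\|\le\tau\}
\]
is good, because \eqref{e:hess} gives, for two of its elements,
\[
\ip{\tau g+u}{H(\tau'g+u')}\ge\big(\tau\tau'-\tau C_g\|u'\|-\tau'C_g\|u\|\big)\ip g{Hg}+\ip u{Hu'}\ge0 .
\]
The union of the cones $K_g$ is a neighborhood of $g$ in $E$. Compactness of the unit sphere completes the induction.

Now cover $\R^N$ by finitely many good cones, describe each by finitely many inequalities $\ip a\cdot\ge0$, and let $\A$ collect all these $a$. Let $(g,h)$ be $(\A,0)$-admissible. The vector $g+h$ lies in one of the cones. Since $\ip ag$ and $\ip ah$ never have opposite signs, $g$ and $h$ lie in that cone too. For $F_\phi=F*\phi$ we obtain
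\[
F_\phi(z+g+h)-F_\phi(z+g)-F_\phi(z+h)+F_\phi(z)=\int_0^1\!\!\int_0^1\ip g{\nabla^2F_\phi(z+\sigma g+\tau h)h}\,d\sigma\,d\tau\ge0 .
\]
It remains to let the support of $\phi$ shrink to the origin.
\end{proof}

Condition \eqref{e:hess} clearly holds if $F$ is strongly convex with a Lipschitz gradient. It also holds if $\mathcal H(F)$ consists of nonnegative combinations of finitely many positive semidefinite matrices $H_i$, because $\ip g{H_ig}=0$ implies $H_ig=0$. This covers every finite convex piecewise linear-quadratic function. For such a function, the $H_i$ are the Hessians of the full-dimensional pieces and the matrices $aa^\top$, where $a$ is normal to a facet; across that facet the gradient jumps by a nonnegative multiple of $a$.

The key step is that alignment survives partial minimization. Let $\A\subset\R^n\times\R^N$ be finite, with elements $a=(a_s,a_y)$, and put
\[
\Lambda:=\Big\{\lambda\in\R^{\A}:\sum_a\lambda_aa_y=0\Big\},\qquad a^\lambda:=\sum_a\lambda_aa_s .
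\]
A \emph{circuit} is a nonzero element of $\Lambda$ with minimal support. Every element of $\Lambda$ supported within the support of a circuit is a multiple of it, so the circuits span finitely many lines. Choose one circuit on each line and discard those with $a^\lambda=0$. Let $\A^\flat$ be the set of the remaining vectors $a^\lambda$, and let $\rho\ge1$ be an upper bound for the corresponding norms $\|\lambda\|_1$.

\begin{proposition}[Preservation under partial minimization]\label{p:elim}
If $F,G:\R^n\times\R^N\to[0,\infty]$ are $(\A,\varepsilon)$-aligned, then $F^\flat:=\inf_yF(\cdot,y)$ and $G^\flat:=\inf_yG(\cdot,y)$ are $(\A^\flat,\rho\varepsilon)$-aligned.
\end{proposition}

\begin{proof}
Let $(g_0,h_0)$ be $(\A^\flat,\rho\varepsilon)$-admissible. Fix $s,y,\tilde y$ and put $d:=(g_0+h_0,\tilde y-y)$. For $a\in\A$ let
\[
\tau_a:=\operatorname{sign}\ip ad\,\big(|\ip ad|-\varepsilon\big)_+ ,
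\]
and let $I_a$ be the closed interval with endpoints $0$ and $\tau_a$. We claim that some $h=(h_0,w)$ satisfies $\ip ah\in I_a$ for all $a$.

Otherwise the box $\prod_aI_a$ can be strictly separated from the affine space $\{(\ip{a_s}{h_0}+\ip{a_y}w)_{a}:w\in\R^N\}$. This gives $\lambda\in\Lambda$ with
\begin{equation}\label{e:sep}
\sum_a(\lambda_a\tau_a)_+<\ip{a^\lambda}{h_0}.
\end{equation}
Both sides are additive and positively homogeneous in $\lambda$ on each closed orthant. By the conformal decomposition (A2), we may therefore assume that $\lambda$ is a circuit. By \eqref{e:sep}, $\ip{a^\lambda}{h_0}>0$, so after scaling $\lambda$ or $-\lambda$ is one of the retained circuits. Condition \eqref{e:adm} does not change when $a$ is replaced by $-a$. Hence $\ip{a^\lambda}{g_0}\ge\rho\varepsilon\ge\varepsilon\|\lambda\|_1$. Since $|\tau_a-\ip ad|\le\varepsilon$ and $\lambda\in\Lambda$,
\[
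\sum_a\lambda_a\tau_a\ge\sum_a\lambda_a\ip ad-\varepsilon\|\lambda\|_1=\ip{a^\lambda}{g_0+h_0}-\varepsilon\|\lambda\|_1\ge\ip{a^\lambda}{h_0}.
\]
This contradicts \eqref{e:sep} and proves the claim.

Let $g:=d-h$, whose first block is $g_0$. If $\ip ah>0$, then $\ip ah\le\tau_a=\ip ad-\varepsilon$, so $\ip ag\ge\varepsilon$. Likewise, $\ip ah<0$ implies $\ip ag\le-\varepsilon$. Thus $(g,h)$ is $(\A,\varepsilon)$-admissible, and
\[
F^\flat(s+h_0)+G^\flat(s+g_0)\le F((s,y)+h)+G((s,y)+g)\le F(s,y)+G(s+g_0+h_0,\tilde y).
\]
Taking the infimum over $y$ and $\tilde y$ finishes the proof.
\end{proof}

\begin{proposition}[Minimizers of aligned functions]\label{p:min}
For every finite $\A\subset\R^N$ there is $\chi(\A)\ge1$ such that
\[
\HH(\argmin F,\argmin G)\le\chi(\A)\,\varepsilon
\]
whenever $F,G$ are $(\A,\varepsilon)$-aligned and attain finite minima. If $\A$ consists of integer vectors with $\|a\|_1\le R$, where $R\ge1$, one may take $\chi(\A)=NR^{N-1}$.
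\end{proposition}

\begin{proof}
Add the coordinate vectors to $\A$. Call $r\ne0$ an \emph{edge} if it is orthogonal to $N-1$ linearly independent elements of $\A$ and the smallest nonzero value of $|\ip ar|$, $a\in\A$, is $1$. There are finitely many edges, and each has norm at least $1$. Put $\chi(\A):=N\max_r\|r\|$. In the integer case, Cramer's rule and Hadamard's inequality show that each edge is parallel to a nonzero integer vector of norm at most $R^{N-1}$. The nonzero products of that vector with $\A$ have modulus at least $1$, so $\|r\|\le R^{N-1}$.

Let $y$ minimize $F$, let $\tilde y$ minimize $G$, and put $d=\tilde y-y$. Consider the cone of all $r$ such that each $\ip ar$ is zero or has the same sign as $\ip ad$. It is pointed and polyhedral, and its extreme rays are spanned by edges. Hence $d=\sum_i\sigma_ir_i$ with $\sigma_i\ge0$ and at most $N$ edges $r_i$ from this cone. Put
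\[
g:=\sum_i\min\{\sigma_i,\varepsilon\}\,r_i,\qquad h:=\sum_i(\sigma_i-\varepsilon)_+\,r_i .
\]
If $\ip ah\ne0$, some $i$ has $\sigma_i>\varepsilon$ and $|\ip a{r_i}|\ge1$. No two of the numbers $\ip a{r_j}$ have opposite signs, so $(g,h)$ is admissible. Therefore $F(y+h)+G(y+g)\le F(y)+G(\tilde y)$. Since $F(y+h)\ge F(y)$, the point $y+g$ minimizes $G$, and $\|g\|\le\chi(\A)\varepsilon$. The other direction follows by symmetry.
\end{proof}

\section{Quantitative stability with respect to uniform perturbations}

\subsection{Holistic stability analysis}

\begin{theorem}[Distribution-free Lipschitz stability]\label{t:main}
Under Assumptions~\ref{a:wp} and~\ref{a:fan}, there is a constant $\kappa$, depending only on $\A_1,\dots,\A_T$, with the following properties. Let $\mathbf D,\tilde{\mathbf D}$ be arbitrary data, let $\pi\in\Pi_0$, and let $\Delta_\infty(\pi)\le\varepsilon<\infty$.
\begin{itemize}
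\item[(i)] With $\pi$-probability one,
\[
\HH\big(Y_t^*(s,\omega_{[t]}),\tilde Y_t^*(\tilde s,\tilde\omega_{[t]})\big)\le\kappa\,(\|s-\tilde s\|+\varepsilon)
\]
for all $t,s,\tilde s$ for which both sets are nonempty.
\item[(ii)] If $\vartheta$ and $\tilde\vartheta$ are finite, then for every optimal policy (or $\pi$-policy) $y$ of the original problem there is an optimal $\pi$-policy $\tilde y$ of the perturbed problem with
\[
\max_t\|y_t-\tilde y_t\|\le\kappa\varepsilon\qquad\pi\text{-almost surely}.
\]
The same holds with the two problems interchanged.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\alpha\ge1$ bound $\|a\|_1$ for all $a\in\bigcup_t\A_t$. Write these vectors as $a=(a_s,a_x,a_{s'},a_b)$.

\underline{Part (i)}. Put $\B_{T+1}:=\emptyset$ and $\theta_{T+1}:=\alpha$. For $t=T,\dots,1$, define
\begin{equation}\label{e:rec}
\mathcal D_t:=\{(a_s,a_x,a_{s'}):a\in\A_t\}\cup\{(0,0,v):v\in\B_{t+1}\},\qquad
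\B_t:=\mathcal D_t^\flat,\qquad\theta_t:=\rho_t\theta_{t+1}.
\end{equation}
Here the eliminated variable is $y=(x,s')$, and $\rho_t$ is the constant $\rho$ that belongs to $\mathcal D_t$. None of these objects depends on the data.

We claim that $V_t(\cdot,\omega_{[t]})$ and $\tilde V_t(\cdot,\tilde\omega_{[t]})$ are $(\B_t,\theta_t\varepsilon)$-aligned $\pi$-almost surely. This is trivial for $T+1$. Suppose that it holds for $t+1$. For almost every joint history up to $t$, it then holds for $\pi_{t+1}$-almost every continuation. Integrate \eqref{e:al} against $\pi_{t+1}$, whose marginals are $\mu_{t+1}$ and $\tilde\mu_{t+1}$. This shows that the integrals in $\Phi_t$ and $\tilde\Phi_t$ are $(\B_{t+1},\theta_{t+1}\varepsilon)$-aligned as functions of $s'$.

Almost surely, $c_t=\tilde c_t$ and $\|b_t-\tilde b_t\|\le\varepsilon$. By Proposition~\ref{p:calc}(iv), the two stage costs are aligned as functions of $(s,y)$, with respect to the first set in $\mathcal D_t$ and the tolerance $\alpha\varepsilon\le\theta_{t+1}\varepsilon$. By Proposition~\ref{p:calc}(i)--(iii),
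\begin{equation}\label{e:Phi}
\Phi_t(\cdot,\cdot,\omega_{[t]})\text{ and }\tilde\Phi_t(\cdot,\cdot,\tilde\omega_{[t]})\text{ are }(\mathcal D_t,\theta_{t+1}\varepsilon)\text{-aligned almost surely}.
\end{equation}
Proposition~\ref{p:elim} now gives the claim for $t$.

Let $\chi_t$ be the constant of Proposition~\ref{p:min} for the set of $y$-parts of $\mathcal D_t$. Fix $s$ and $\tilde s$ in \eqref{e:Phi}. Propositions~\ref{p:calc}(iv) and~\ref{p:min} yield
\begin{equation}\label{e:rule}
\HH\big(Y_t^*(s,\omega_{[t]}),\tilde Y_t^*(\tilde s,\tilde\omega_{[t]})\big)\le\chi_t\big(\theta_1\varepsilon+\alpha\|s-\tilde s\|\big).
\end{equation}
Hence (i) holds with
\begin{equation}\label{e:kappa}
\kappa:=\theta_1\prod_{t=1}^T2\alpha\chi_t=\alpha\prod_{t=1}^T2\alpha\chi_t\rho_t .
\end{equation}

\underline{Part (ii)}. By Proposition~\ref{p:dp}, $y_t\in Y_t^*(s_t,\omega_{[t]})$ almost surely. Start from $\tilde s_1=s_1$, and suppose that $\tilde y_j\in\tilde Y_j^*(\tilde s_j,\tilde\omega_{[j]})$ has been chosen for $j<t$. By the same proposition, $\tilde Y_t^*(\tilde s_t,\tilde\omega_{[t]})$ is almost surely nonempty and compact. Using (A1), let $\tilde y_t$ be a Borel choice of a point of this set nearest to $y_t$. The resulting $\pi$-policy is optimal. Since $\|s_t-\tilde s_t\|\le\|y_{t-1}-\tilde y_{t-1}\|$, induction in \eqref{e:rule} gives $\|y_t-\tilde y_t\|\le\theta_1\varepsilon\prod_{j\le t}2\alpha\chi_j\le\kappa\varepsilon$.
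\end{proof}

Three special cases deserve mention. If the first stage is deterministic and both values are finite, the sets of optimal first-stage decisions satisfy
\[
\HH(Y_1^*,\tilde Y_1^*)\le\kappa\,\dd_\infty(\mathbf D,\tilde{\mathbf D}).
\]
If the perturbed problem has an almost surely unique optimal policy, then $\tilde y$ in (ii) is that policy, as one sees by conditioning on the random seed. Finally, for $\varepsilon=0$ the theorem says that the optimal decision rules are $\kappa$-Lipschitz in the state under every distribution. In Example~\ref{x:lp}, $\kappa$ depends on the matrices $A_t,B_t$ alone.

\subsection{Stagewise perturbations}

We next separate the two sources of uncertainty. Let $\omega_t=(\zeta_{t-1},\xi_t)$, where the variables $\zeta_t\sim P_t$ are independent of each other and of $\xi$, and $\xi$ has kernels $Q_t$. Let each $b_t$ be a fixed subvector of $\omega_{[t]}$, and let $c$ be fixed. The perturbed data are defined in the same way from $\tilde P_t$ and $\tilde Q_t$. We write $W_\infty$ for the Wasserstein distance of order infinity.

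\begin{corollary}[Exogenous and endogenous uncertainty]
Let Assumptions~\ref{a:wp} and~\ref{a:fan} hold. Suppose that $L_t\ge1$ and that, for all histories,
\begin{align*}
W_\infty\big(Q_t(\cdot\mid\xi_{[t-1]}),Q_t(\cdot\mid\tilde\xi_{[t-1]})\big)&\le L_t\|\xi_{[t-1]}-\tilde\xi_{[t-1]}\|,\\
W_\infty\big(Q_t(\cdot\mid\xi_{[t-1]}),\tilde Q_t(\cdot\mid\xi_{[t-1]})\big)&\le\varepsilon_t .
\end{align*}
If the number
\[
\varepsilon=\max\Big\{\max_tW_\infty(P_t,\tilde P_t),\ \sum_{t=1}^T\varepsilon_t\prod_{j>t}L_j\Big\}
\]
is finite, then the conclusions of Theorem~\ref{t:main} hold for some $\pi\in\Pi_0$ with this $\varepsilon$.
\end{corollary}

\begin{proof}
At each stage, couple the endogenous variables optimally for $W_\infty$. Independently, do the same for $Q_t(\cdot\mid\xi_{[t-1]})$ and $\tilde Q_t(\cdot\mid\tilde\xi_{[t-1]})$. A Borel choice exists by (A1), since the couplings form a weakly compact set on which the essential supremum of the distance is lower semicontinuous. Then $\|\xi_{[t]}-\tilde\xi_{[t]}\|\le L_t\|\xi_{[t-1]}-\tilde\xi_{[t-1]}\|+\varepsilon_t$ almost surely, so $\Delta_\infty(\pi)\le\varepsilon$.
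\end{proof}

For instance, rounding the endogenous noise to a grid of mesh $\varepsilon$ moves the optimal policies by at most $\kappa\varepsilon$, whatever its distribution. The corresponding bounds in \cite[Theorems 4.1 and 5.5]{YCX} allow nonlinear dynamics and use the Kantorovich metric, but they require a growth condition and give $O(\varepsilon^{1/\nu})$.

\subsection{Necessity of fan-convexity}

Let $F:\R^N\to[0,\infty)$ be convex. Nonnegativity is only a normalization, since an affine minorant can be subtracted. We say that a model is \emph{generated by $F$} if it satisfies Assumption~\ref{a:wp} and, with $z=(s,y,b)$,
\[
f_t(z,c)=\sum_jF(M_{t,j}z)+\ell_t(z,c)+\iota_{D_t}(z).
\]
Here the $M_{t,j}$ are finitely many matrices, $\ell_t$ is affine in $z$, and $D_t$ is a polyhedron.

\begin{theorem}[Characterization of stable costs]\label{t:char}
The following statements are equivalent.
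\begin{itemize}
\item[(i)] $F$ is fan-convex.
\item[(ii)] Every model generated by $F$, with any horizon, has a constant $\kappa$ for which the conclusions of Theorem~\ref{t:main} hold for all data.
\item[(iii)] For each $g\in\R^N$ there is $C_g>0$ such that the sets $X(z,c):=\argmin_{x\in[-1,1]}\{F(z+xg)-cx\}$ satisfy $\HH(X(z,c),X(z',c))\le C_g\|z-z'\|$ for all $z,z'\in\R^N$ and $c\in\R$.
\item[(iv)] For each $g\in\R^N$, condition \eqref{e:hess} holds with some $C_g>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) implies (ii) by Proposition~\ref{p:calc} and Theorem~\ref{t:main}. Statement (iii) is the case of (ii) with $T=1$, deterministic data, scalar $y$, and $f_1=F(b+yg)+|c|-cy+\iota_{[-1,1]}(y)$. Statement (iv) implies (i) by Proposition~\ref{p:hess}.

It remains to show that (iii) implies (iv). Fix $g$, and let $\psi(z)$ be the right derivative of $x\mapsto F(z+xg)$ at $0$. Let $C_g\|w\|<1$ and $c:=\psi(z)$. Then $0\in X(z,c)$, so there is $x\in X(z+w,c)$ with $|x|\le C_g\|w\|<1$. Since $x$ is an interior minimizer, $\psi(z+w+xg)\ge c$. By convexity, $\psi$ is nondecreasing along $g$. Hence
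\begin{equation}\label{e:mono}
\psi\big(z+w+C_g\|w\|g\big)\ge\psi(z).
\end{equation}
Splitting $w$ into many equal parts extends \eqref{e:mono} to all $w$. Since $F$ is locally Lipschitz, $\ip g{\nabla(F*\phi)}=\psi*\phi$, and this smooth function also satisfies \eqref{e:mono}. Replace $w$ by $\tau w$ and differentiate at $\tau=0+$. This gives $\ip{w+C_g\|w\|g}{Hg}\ge0$ for all $H\in\mathcal H(F)$. Applying it to $w$ and $-w$ gives \eqref{e:hess}.
\end{proof}

Thus randomness and dynamics create no obstruction to Lipschitz stability beyond those visible in deterministic problems with one variable. No uniformity in $g$ is needed in (iii). The Euclidean norm on $\R^2$ fails this test: for $0<c<1$ and small $z$, the minimizer of $\sqrt{x^2+z^2}-cx$ is $c|z|/\sqrt{1-c^2}$. The analogue for constraints is the theorem of Walkup and Wets~\cite{WW}, by which polyhedra are the only closed convex sets all of whose families of parallel sections are Lipschitz.

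The next example shows why $\A_t$ must be independent of $c$ in Assumption~\ref{a:fan}.

\begin{example}[A continuum of yields]
Consider $\min_{x\in[0,1]^2}\E|x^1+cx^2-b|$, where the yield $c$ equals $1/2$ or $1/2+\delta$ with equal probability. If $b=1$, the unique solution is $(1,0)$. If $b$ is raised to $1+\varepsilon$ in the second scenario, with $\varepsilon\le\delta$, the unique solution is $(1-\varepsilon/(2\delta),\,\varepsilon/\delta)$. No constant works for all $\delta>0$.
\end{example}

\section{Quantitative stability with respect to perturbations in the mean}

A perturbation that is small only in the mean may move a little mass a long way, and then growth matters (Example~\ref{x:sharp}). Theorem~\ref{t:main} lets us invoke growth only for the large displacements.

\begin{assumption}[Recourse and Lipschitz continuity]\label{a:rec}
There are polyhedra $D_t$, convex sets $U_t\subset\R^k$ and sets $S_t\subset\R^n$ with $s_1\in S_1$ such that: (a) $f_t$ is finite exactly on $D_t\times\mathcal C$ and is Lipschitz there; (b) for $s\in S_t$ and $b\in U_t$, the set $\{y=(x,s'):(s,y,b)\in D_t\}$ is nonempty and all its elements have $s'\in S_{t+1}$; (c) $b_t,\tilde b_t\in U_t$, and $\vartheta,\tilde\vartheta$ are finite.
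\end{assumption}

Let $d^*(y,\omega)\ge0$ be Borel and $1$-Lipschitz in the trajectory $y$. Typical choices are the distance to the optimal trajectories in scenario $\omega$, and the distance of $y_1$ to the optimal first-stage decisions. We say that the original problem has \emph{growth of order $\nu\ge1$} if, for some $\beta>0$,
\begin{equation}\label{e:growth}
J(y)-\vartheta\ge\beta\big(\E\,d^*(y,\omega)\big)^\nu\qquad\text{for all policies }y .
\end{equation}

\begin{theorem}[Stability in the nested distance of order $p$]\label{t:mean}
Under Assumptions~\ref{a:wp}, \ref{a:fan} and~\ref{a:rec}, there is a constant $K$, depending only on the model, with the following properties. Let $\pi\in\Pi$, put $\Delta^c:=\E_\pi\|c-\tilde c\|$, and let $\tilde y$ be an optimal policy of the perturbed problem.
\begin{itemize}
\item[(i)] Let $r\ge0$ and $\delta(r):=\E_\pi(\|b-\tilde b\|-r)_++\Delta^c<\infty$. Then there is a $\pi$-policy $y$ with
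\[
J(y)\le\vartheta+2K\delta(r)\qquad\text{and}\qquad\|y-\tilde y\|\le\kappa r+K(\|b-\tilde b\|-r)_+\quad\text{almost surely}.
\]
\item[(ii)] If \eqref{e:growth} holds, $1\le p<\infty$, and $\Delta_p(\pi),\Delta^c\le1$, then
\[
\E_\pi\,d^*(\tilde y,\omega)\le\big(\kappa+K+(2K/\beta)^{1/\nu}\big)\Big(\Delta_p(\pi)^{\frac p{p+\nu-1}}+(\Delta^c)^{\frac1\nu}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We regard $(\omega,\tilde\omega)$, with law $\pi$, as the information process of all problems in this proof. By Proposition~\ref{p:dp}, this changes neither $\vartheta$, $\tilde\vartheta$ nor the optimality of $\tilde y$.

\underline{Part (i)}. We start with the usual projection argument. Let $(b',c')$ and $(b'',c'')$ be adapted inputs with $b'_t,b''_t\in U_t$ and objectives $J',J''$. Let $J'(y')<\infty$. Define $y''_t$ recursively as a Borel choice of a point nearest to $y'_t$ in the section of $D_t$ at $(s''_t,b''_t)$. This section is nonempty by Assumption~\ref{a:rec}(b). Hoffman's bound (A3), applied $T$ times, and the Lipschitz continuity of $f_t$ give a constant $K$ with
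\begin{equation}\label{e:proj}
\|y''-y'\|\le K\|b''-b'\|,\qquad J''(y'')\le J'(y')+K\,\E\big[\|b''-b'\|+\|c''-c'\|\big].
\end{equation}

Let $\hat b_t\in U_t$ be the point on the segment from $\tilde b_t$ to $b_t$ at distance $\min\{r,\|b_t-\tilde b_t\|\}$ from $\tilde b_t$. Then $\|\hat b-\tilde b\|\le r$ and $\|\hat b-b\|=(\|b-\tilde b\|-r)_+$. By \eqref{e:proj}, the problem with inputs $(\hat b,\tilde c)$ has a value $\hat\vartheta\le\vartheta+K\delta(r)<\infty$. Theorem~\ref{t:main}(ii), applied with the identity coupling, shows that this problem has an optimal policy $\hat y$ with $\|\hat y-\tilde y\|\le\kappa r$. Now apply \eqref{e:proj} to pass from $\hat y$ to a policy $y$ for the inputs $(b,c)$. Both assertions follow.

\underline{Part (ii)}. Conditioning on the random seed and using Jensen's inequality extends \eqref{e:growth} to $\pi$-policies. By (i),
\[
\E_\pi\,d^*(\tilde y,\omega)\le\kappa r+K\delta(r)+\big(2K\delta(r)/\beta\big)^{1/\nu}.
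\]
Take $r=\Delta_p(\pi)^{p/(p+\nu-1)}\le1$. If $r>0$, the inequality $(u-r)_+\le u^pr^{1-p}$ for $u\ge0$ gives $\delta(r)\le r^\nu+\Delta^c$. This bound is trivial if $r=0$. Substituting it proves the assertion.
\end{proof}

For $p=1$ we recover the exponent $1/\nu$ of \cite{RS93,YCX}. As $p$ increases, the exponent tends to $1$ for every $\nu$. Only the original problem has to satisfy the growth condition.

\begin{example}[Sharpness]\label{x:sharp}
Consider the newsvendor problem $\min_{|x|\le1}\E|x-b|$. Let $\nu>1$, and let $b$ have density $(\nu-1)|b|^{\nu-2}/2$ on $[-1,1]$. Then $J(x)-J(0)=|x|^\nu/\nu$. For $0<r<1$, let $\tilde b=r$ if $|b|\le r$ and $\tilde b=b$ otherwise. The unique perturbed solution is $r$, while $\dd_p\le2r^{(p+\nu-1)/p}$. So the exponent $p/(p+\nu-1)$ cannot be improved. For $\nu=1$, shifting a deterministic $b$ shows the same.

Next let $b=\pm1$ with probabilities $\frac12\pm\delta$, and let $\tilde b$ have these probabilities interchanged. The solutions are $1$ and $-1$, although $\dd_p\to0$ as $\delta\to0$ for each $p<\infty$. Hence the order $\infty$ in Theorem~\ref{t:main} cannot be replaced by a finite one.
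\end{example}

\section{Dependence on the horizon}

Yang et al.~\cite[Example 5.2]{YCX} show that stability constants of optimal values may grow geometrically with $T$. For optimal policies, the answer depends on the state dimension. Put
\[
\gamma_0:=0,\qquad\gamma_{j+1}:=1+(n-1)\gamma_j,\qquad\Gamma_n(T):=\gamma_1+\dots+\gamma_T .
\]
Then
\[
\Gamma_1(T)=T,\qquad\Gamma_2(T)=\tfrac12T(T+1),\qquad\Gamma_n(T)=\Theta\big((n-1)^T\big)\quad(n\ge3).
\]
Consider all models with given $n,m,T$ that satisfy Assumptions~\ref{a:wp} and~\ref{a:fan} with sets $\A_t$ of integer vectors of $1$-norm at most $\alpha$. Let $\kappa^*(n,m,\alpha,T)$ be the infimum of the constants for which Theorem~\ref{t:main} holds for all of them.

\begin{theorem}[Sharp growth of the stability constant]\label{t:hor}
For $\alpha\ge4$ there is $C=C(n,m,\alpha)$ such that, for all $T\ge2$,
\[
2^{\Gamma_n(T)-1}\le\kappa^*(n,m,\alpha,T)\le C^{\Gamma_n(T)} .
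\]
The lower bound holds already for a time-invariant model with a piecewise linear cost, box constraints, stagewise independent data and unique optimal policies. In that model the first-stage decision alone has sensitivity $2^{\gamma_T-1}$.
\end{theorem}

\begin{proof}
\underline{Upper bound}. Let $N:=m+n$, $C_0:=(N+1)^2\alpha^{N+1}$ and $R_t:=C_0^{\gamma_{T+1-t}}$. Then $R_{T+1}=1$ and $R_t=C_0R_{t+1}^{n-1}$. We show by backward induction that the circuits in \eqref{e:rec} can be scaled so that $\rho_t\le R_t$ and $\B_t$ consists of integer vectors of $1$-norm at most $R_t$.

Let $\lambda$ be a circuit for $\mathcal D_t$ with $a^\lambda\ne0$. Its support has at most $N+1$ elements. Split the support into a set $I$ of vectors that come from $\A_t$ and a set $I'$ of the remaining ones, which come from $\B_{t+1}$. Only $I$ contributes to $a^\lambda$, so $I\ne\emptyset$. By minimality of the support, the vectors of $I'$ are linearly independent, and hence $|I'|\le n$.

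\textbf{Case 1:} $|I'|\le n-1$. The integer matrix with columns $a_y$, $a\in I\cup I'$, has a one-dimensional kernel. By Cramer's rule we can scale $\lambda$ so that its entries are, up to sign, minors of this matrix. They are then integers of modulus at most $\alpha^NR_{t+1}^{n-1}$.

\textbf{Case 2:} $|I'|=n$. Now the $s'$-parts of $I'$ form a basis of $\R^n$. Every solution of $\sum_{a\in I}u_aa_x=0$ therefore extends to an element of $\Lambda$ supported in $I\cup I'$, and so is a multiple of $(\lambda_a)_{a\in I}$. Thus $|I|\le m+1$, and we can scale $\lambda$ so that the $\lambda_a$, $a\in I$, are integers of modulus at most $\alpha^m$. The other entries solve the nonsingular integer system
\[
\sum_{a\in I'}\lambda_aa_{s'}=-\sum_{a\in I}\lambda_aa_{s'} .
\]
Its determinant has modulus at least $1$. By Cramer's rule, these entries have modulus at most $(m+1)\alpha^{m+1}R_{t+1}^{n-1}$.

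In both cases $a^\lambda$ is an integer vector, $\|\lambda\|_1\le(N+1)^2\alpha^NR_{t+1}^{n-1}$, and $\|a^\lambda\|_1\le\alpha\|\lambda\|_1\le R_t$. This completes the induction. Since $R_t\ge\max\{\alpha,R_{t+1}\}$, Proposition~\ref{p:min} gives $\chi_t\le NR_t^{N-1}$. Also $2\alpha^2N\le C_0\le R_t$. Hence \eqref{e:kappa} yields
\[
\kappa\le\prod_{t=1}^TR_t^{N+1}=C_0^{(N+1)\Gamma_n(T)} .
\]

\underline{Lower bound}. Fix $x=0$, so that the only decision is the next state $u\in[-1,1]^n$, and let $s_1=0$. Superscripts on $s$ and $u$ denote coordinates. Let $\mathcal L$ consist of the linear forms
\[
u^1-2s^i\quad(1\le i\le n),\qquad u^n-s^{i+1}\quad(1\le i<n),\qquad u^{i+1}-u^i\quad(1\le i<n).
\]
At every stage the cost is
\[
f(s,u,b)=\iota_{[-1,1]^n}(u)+\sum_{\ell\in\mathcal L}\Big[\big(\ell(s,u)-b_\ell^+\big)_++\big(b_\ell^--\ell(s,u)\big)_+\Big].
\]
It satisfies both assumptions with $\alpha=4$. Call the form $\ell$ \emph{active} if $b_\ell^\pm=0$ and \emph{idle} if $b_\ell^\pm=\pm3$. An idle form costs nothing when $s$ and $u$ lie in the box. Forms are idle unless stated otherwise.

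At stage $1$, the form $u^1-2s^n$ has $b_\ell^\pm=\varepsilon$, where $0\le\varepsilon\le2^{1-\Gamma_n(T)}$. At each stage $t\ge2$, a mode $i\in\{1,\dots,n\}$ is drawn uniformly and independently. In mode $i$ the form $u^1-2s^i$ is active, and so is $u^n-s^{i+1}$ if $i<n$. At stage $T$, all the forms $u^{i+1}-u^i$ are active as well.

Let $q_j:=2^{\gamma_j}$, so that $q_0=1$ and $q_{j+1}=2q_j^{n-1}$, and define the lines
\[
E_j:=\{u\in\R^n:u^{i+1}=q_ju^i\text{ for all }i<n\}.
\]
We claim that a policy of zero cost satisfies $s_{t+1}\in E_{T-t}$ in every scenario. This is clear for $t=T$. Suppose that it holds for some $t\ge2$. In mode $i<n$,
\[
s_t^{i+1}=s_{t+1}^n=q_{T-t}^{n-1}\,s_{t+1}^1=q_{T-t+1}\,s_t^i .
\]
The state $s_t$ is chosen before the mode of stage $t$ is drawn, and each mode has positive probability. So $s_t$ satisfies all $n-1$ of these equations, which proves the claim.

Every stage also prescribes the first coordinate of the next state. Hence there is at most one policy of zero cost: it takes for $s_{t+1}$ the point of $E_{T-t}$ with first coordinate $\varepsilon$ if $t=1$, and $2s_t^i$ in mode $i$ if $t\ge2$. Conversely, this policy meets the stage-$1$ target and makes all active forms vanish. Its states are nonnegative, and their largest coordinate is the last one. We have $s_2^n=q_T\varepsilon/2$. In a mode $i<n$ we have $s_{t+1}^n\le s_t^n$, and in mode $n$ we have $s_{t+1}^n=q_{T-t+1}s_t^n$. The largest coordinate over all stages and scenarios is therefore
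\[
\tfrac12\,\varepsilon\,q_Tq_{T-1}\cdots q_1=2^{\Gamma_n(T)-1}\varepsilon\le1,
\]
and it is reached when all modes equal $n$. Thus the policy stays in the box, has zero cost, and is the unique optimal policy.

For $\varepsilon=0$ the optimal policy is identically zero. Couple the data for $0$ and for $\varepsilon$ by using the same modes, so that $\Delta_\infty(\pi)=\varepsilon$. The two policies differ by $2^{\Gamma_n(T)-1}\varepsilon$ with positive probability, and by $2^{\gamma_T-1}\varepsilon$ at the first stage.
\end{proof}

The growth beyond a geometric rate is caused by nonanticipativity. With deterministic data, we can apply Propositions~\ref{p:calc} and~\ref{p:min} directly to the total cost as a function of all $NT$ decision variables. This gives the constant $NT\alpha^{NT}$ in every state dimension. With random data, one state has to meet the requirements of $n-1$ different successors at once, and their ratios multiply. The optimal value does not reveal this effect: in the model above it is Lipschitz in $\dd_1$ with a constant of order $nT$.

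\section{Concluding Remarks}

We have shown that the Lipschitz stability of solutions of linear programs extends to convex MSP-MDP problems with arbitrary distributions. Among finite convex costs it extends to the fan-convex ones and to no others. We have also determined the exponent for perturbations in the mean and the growth of the constant with the horizon.

Several questions remain. First, Theorem~\ref{t:hor} rules out a general result for an infinite horizon, so it would be useful to characterize the time-invariant models whose constants stay bounded in $T$. Second, Theorem~\ref{t:char} treats finite costs, and we have not characterized general extended-valued ones. Third, our results concern affine dynamics. Local versions for smooth nonlinear transition mappings would require a different argument.

\appendix
\section{Existing results used in the proofs}

\begin{itemize}
\item[(A1)] \emph{Measurable selection} \cite[Corollary 1]{BP}. Let $X,Y$ be Polish spaces, and let $D\subset X\times Y$ be a Borel set with $\sigma$-compact sections $D_x$. Let $\varphi:D\to\R$ be Borel and lower semicontinuous on each section. Then the projection of $D$ on $X$ is Borel, and so is the set of $x$ for which $\varphi(x,\cdot)$ attains its infimum on $D_x$. On the latter set a minimizer can be chosen as a Borel function of $x$.

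\item[(A2)] \emph{Conformal decomposition} \cite{Roc}. Every nonzero element $\lambda$ of a subspace of $\R^N$ is a finite sum of support-minimal nonzero elements of that subspace, each of whose nonzero coordinates has the same sign as the corresponding coordinate of $\lambda$.

\item[(A3)] \emph{Hoffman's bound} \cite{Hof}. For a polyhedron $D\subset\R^{N_1}\times\R^{N_2}$ there is a constant $K_D$ such that $\HH(D_u,D_{u'})\le K_D\|u-u'\|$ whenever the sections $D_u$ and $D_{u'}$ are nonempty.
\end{itemize}

\end{document}
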